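# Trading Halfspaces for Depth in Convexity Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest convexity cuts come from intersections of halfspaces, and with $p$ integer variables they may require $2^p$ halfspaces. We ask how much depth is lost when only $N$ are allowed. Suppose that the integer variables are unrestricted, $p$ is sufficiently large, $p^4\le N\le 2^{p-1}$, and the values of the integer variables at the point to be cut off are rational with least common denominator $s\ge2$. We show that the worst-case loss factor lies between $\max\{s+1,\Omega(p/\log N)\}$ and $s+O(p\log\log p/\log N)$, and equals $s+1$ once $s$ exceeds a constant multiple of $p\log\log p/\log N$. The previous upper bound in this range was exponential in $p$. Up to a constant factor, the lower bound persists when all cuts with $N$ halfspaces are applied together. The results concern the existence of cuts, and do not give an efficient algorithm.

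## 1 Introduction

Our subject is the *convexity* or *intersection* cut, which is derived from a convex set having a fractional point, but no integer point, in its interior. The construction originates with Tuy [20], and was developed for integer programming by Balas, Glover and others [4, 5, 11]. Eckstein and Nediak [10] proved that every strongest convexity cut comes from an intersection of halfspaces, one for each assignment of the integer variables. With $p$ binary variables, their deepest cut problem has $p2^p$ parameters. They therefore optimize over small subclasses of sets, without a bound on the depth given up. For unrestricted integer variables, a theorem of Lovász [15], proved in [7], shows that $2^p$ halfspaces always suffice.

The cost of using fewer halfspaces was analyzed for $p=2$ by Basu, Bonami, Cornuéjols and Margot [6]. The work closest to ours is that of Averkov, Basu and Paat [3], who treat general $p$. Their bounds involve the flatness constant $\mathrm{Flt}(p)$, which is now known to be $(2+o(1))p$; see [21]. They show that cuts with $N>2^{p-1}$ halfspaces approximate all convexity cuts within a factor $4\,\mathrm{Flt}(p)$, whereas for $N\le2^{p-1}$ the factor must depend on the fractional point. If that point has denominator $s$ and $N>p$, they obtain the factor $4^{p-1}\mathrm{Flt}(p)\,s$. This bound does not improve as $N$ grows.

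The application we have in mind is the mixed integer program

$$\min\{\mathbf c^\top\mathbf x:\ A\mathbf x=\mathbf b,\ \ \mathbf l\le\mathbf x\le\mathbf u,\ \ x_1,\dots,x_p\in\mathbb Z\}, \tag{1}$$

with a fractional basic solution $\bar{\mathbf x}\in\mathbb R^n$ of its relaxation. As in [3], we consider convex sets that avoid all integer assignments, including those violating the bounds. Remark 2.3 describes what changes when the bounds are used.

For large $p$ and $p^4\le N\le2^{p-1}$, this paper shows that the correct factor is $s+p/\log N$, up to a multiple of $\log\log p$. In particular, for fixed $s$, polynomially many halfspaces give a factor $o(p)$, which is smaller than the flatness constant itself.

Section 2 sets up the framework and states the main result, Proposition 2.1. Section 3 shows that a convex set which is hard to separate from a random integer point must contain a point of small denominator. Section 4 converts this fact into the upper bound, and Section 5 gives the lower bounds. The longer proofs appear in the appendices. All logarithms are natural, and all implied constants are absolute.

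## 2 Admissible sets with few halfspaces

We use the terminology of [10]. Let $K\subseteq\mathbb R^n$ be a cone with vertex $\bar{\mathbf x}$ and finitely many edge directions $\boldsymbol\xi^{(i)}$, and let $Y=Y'\times\mathbb R^{n-p}$. Except in Remark 2.3, we take $Y'=\mathbb Z^p$. Let $\mathbf f\in\mathbb Q^p\setminus\mathbb Z^p$ consist of the first $p$ components of $\bar{\mathbf x}$. Its *denominator* is the least positive integer $s$ with $s\mathbf f\in\mathbb Z^p$.

A closed convex set $X$ is *admissible* if $\bar{\mathbf x}\in\operatorname{int}X$ and $Y\cap\operatorname{int}X=\emptyset$. Its gauge is

$$\psi_X(\boldsymbol\xi)=\inf\{\tau>0:\ \bar{\mathbf x}+\boldsymbol\xi/\tau\in X\}.$$

Since $\psi_X$ is sublinear, the inequality $\boldsymbol\alpha^\top(\mathbf x-\bar{\mathbf x})\ge1$ is valid for $K\cap Y$ whenever

$$\boldsymbol\alpha^\top\boldsymbol\xi^{(i)}\ge\psi_X(\boldsymbol\xi^{(i)})\quad\text{for all }i. \tag{2}$$

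The convexity cut is the case of equality. For a norm $\nu$ with dual norm $\nu^\circ$, the cutting hyperplane lies at distance $1/\nu^\circ(\boldsymbol\alpha)$ from $\bar{\mathbf x}$. We define the *depth* $\delta_\nu(X)$ as the supremum of this distance subject to (2).

Proposition 2.12 of [10] states that every admissible set is contained in an admissible set of the form

$$\bar X(\mathbf d)=\Big\{\mathbf x:\ \sum_{i=1}^p d_i(\mathbf y)(x_i-y_i)\ge0\ \ \forall\,\mathbf y\in Y'\Big\},\qquad \mathbf d:Y'\to\mathbb R^p\setminus\{\mathbf 0\}. \tag{3}$$

If $\mathbf d$ takes at most $N$ distinct values, parallel constraints can be merged. An admissible $\bar X(\mathbf d)$ is then $B\times\mathbb R^{n-p}$ for some $B\in\mathcal B_N$, where $\mathcal B_N$ is the family of polyhedra in $\mathbb R^p$ that have at most $N$ facets and are admissible for $\mathbb Z^p$ and $\mathbf f$.

To measure the effect of this restriction, write

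$$X_\rho=\bar{\mathbf x}+(X-\bar{\mathbf x})/\rho .$$

Let $\rho_N(\mathbf f)$ be the infimum of the numbers $\rho\ge1$ with the following property: for every admissible $X$, there is a mapping $\mathbf d$ with at most $N$ values such that $\bar X(\mathbf d)$ is admissible and contains $X_\rho$. Our main result estimates this quantity:

**Proposition 2.1.** *There are absolute constants $C$ and $p_0$ such that, if $p\ge p_0$, $p^4\le N\le2^{p-1}$, and $\mathbf f$ has denominator $s\ge2$, then*

$$\max\Big\{s+1,\ \frac{p}{448\log N}\Big\}\ \le\ \rho_N(\mathbf f)\ \le\ s+C\,\frac{p\log\log p}{\log N}. \tag{4}$$

*If also $s\ge Cp\log\log p/\log N$, then $\rho_N(\mathbf f)=s+1$.*

The proof occupies Sections 3 to 5.

One may also apply all cuts from $\mathcal B_N$ at once. Take any finite list of vectors $\boldsymbol\xi^{(i)}\in\mathbb R^p$, and any $\boldsymbol\mu\ge\mathbf 0$ satisfying

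$$\sum_i\mu_i\psi_B(\boldsymbol\xi^{(i)})\ge1\quad\forall\,B\in\mathcal B_N. \tag{5}$$

Let $\rho^{\rm cl}_N(\mathbf f)$ be the infimum of those $\rho$ for which (5) always implies $\sum_i\mu_i\psi_X(\boldsymbol\xi^{(i)})\ge1/\rho$ for every admissible polyhedron $X\subseteq\mathbb R^p$. This is the quantity that Theorem 3 of [3] bounds by $4^{p-1}\mathrm{Flt}(p)\,s$.

**Corollary 2.2.** *Let $p$, $N$ and $\mathbf f$ be as in Proposition 2.1. For every cone $K$, norm $\nu$ and admissible set $X$, the supremum of $\delta_\nu(\bar X(\mathbf d))$ over admissible sets (3) whose mapping has at most $N$ values is at least $\delta_\nu(X)/\rho_N(\mathbf f)$. Moreover,*

$$\max\Big\{\frac{s+1}{4},\ \frac{p}{448\log N}\Big\}\le\rho^{\rm cl}_N(\mathbf f)\le\rho_N(\mathbf f).$$

*Proof.* If $X_\rho\subseteq\bar X(\mathbf d)$, then $\psi_{\bar X(\mathbf d)}\le\rho\,\psi_X$. This gives the last inequality. It also shows that if $\boldsymbol\alpha$ satisfies (2) for $X$, then $\rho\boldsymbol\alpha$ does so for $\bar X(\mathbf d)$, which gives the statement about depth. The lower bound is Corollary 5.4. □

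**Remark 2.3.** Suppose that $Y'$ contains only the integer vectors within the integral bounds of (1), and that $\mathbf f$ satisfies these bounds. If $X$ is admissible for this smaller set, then

$$\tilde X=X\cap\{\mathbf x:\ l_i-1\le x_i\le u_i+1,\ i=1,\dots,p\}$$

is admissible for $\mathbb Z^p\times\mathbb R^{n-p}$. The upper bound in (4) therefore applies to $\tilde X$, and in particular to 0-1 problems.

The truncation cannot be omitted. Let $n=p\ge2$, $Y'=\{0,1\}^p$ and $\mathbf f=\frac12\mathbf 1$. Take the cone with vertex $\mathbf f$ spanned by the midpoints of all pairs of distinct points of $\{0,1\}^{p-1}\times\{0\}$. It misses $Y'$, so a small closed neighborhood $X$ of it is admissible. For every $\rho$, all these midpoints are interior to $X_\rho$. An admissible polyhedron containing $X_\rho$ thus needs a separate facet for each of the $2^{p-1}$ points.

## 3 An auxiliary problem: points of small denominator

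Every distribution on $\mathbb Z^p$ has an integer point such that all closed halfspaces containing it have probability at least $2^{-p}$; see Basu and Oertel [8]. In this section, we show how much this probability improves when the point may have denominator $q$.

We need three results from convex geometry. For a convex body $G\subset\mathbb R^{p'}$, define

$$\operatorname{cov}(G)=\min\{\lambda\ge0:\ \lambda G+\mathbb Z^{p'}=\mathbb R^{p'}\},\qquad v(G)=\min_{m,\pi}\ \operatorname{vol}_m(\pi G)^{1/m},$$

where $1\le m\le p'$ and $\pi$ ranges over the linear maps with $\pi(\mathbb Z^{p'})=\mathbb Z^m$. The subspace flatness theorem of Reis and Rothvoss [18] provides $\kappa=\kappa(p)\ge1$, with $\kappa=O(\log^3(2p))$, such that

$$\operatorname{cov}(G)\le\kappa/v(G)\quad\text{whenever }1\le p'\le p. \tag{6}$$

The Blaschke–Santaló inequality and its reverse, due to Bourgain and Milman [9], provide an absolute constant $b\ge1$ such that

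$$\operatorname{vol}(D_1)\operatorname{vol}(D_1^\circ)\le b^m\operatorname{vol}(D)\operatorname{vol}(D^\circ) \tag{7}$$

for all origin-symmetric convex bodies $D,D_1\subset\mathbb R^m$, where $^\circ$ denotes the polar. Finally, Rogers and Shephard [19] proved that every convex body $G\subset\mathbb R^m$ satisfies

$$\operatorname{vol}(G-G)\le4^m\operatorname{vol}(G). \tag{8}$$

Given an integer $r\ge2$, we put

$$R=400\,b\kappa,\qquad t=\frac{4p\log R}{r},\qquad \eta=\frac1{700\,r^2e^{t}}. \tag{9}$$

**Proposition 3.1.** *Let $\mathbf z$ be a random vector taking finitely many values in $\mathbb Z^p$, and let $\Omega\subset\mathbb R^p$ be nonempty, bounded, open and convex. Suppose that $\Pr(\mathbf z\in H)\le\eta$ for every closed halfspace $H$ disjoint from $\Omega$. Then $q\Omega$ contains an integer point for every integer $q\ge r$.*

To prove this, let $S_k$ be the sum of $k$ independent copies of $\mathbf z$, with $S_0=\mathbf 0$, and define

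$$F(k)=\max_E\ \Pr(S_k\in E)\,R^{\,p-\dim E}, \tag{10}$$

where $E$ ranges over the nonempty affine subspaces of $\mathbb R^p$. We have $F(0)=R^p$ and $F(k)\ge1$. Conditioning on one summand shows that $F(k+1)\le F(k)$. Call an integer $k\ge1$ *regular* if

$$F(k-j)\le e^{tj}F(k),\qquad j=0,\dots,k. \tag{11}$$

Suppose that $k$ is regular, and condition on $S_k$ lying in a maximizing subspace. Then no summand is much more predictable than before, and the sum does not concentrate on any smaller subspace. The first property is modeled on the passage to a spread subfamily in work on the sunflower lemma [2]. Obtaining both properties from one extremal choice is what allows us to use (6).

The next lemma shows that few integers fail to be regular:

**Lemma 3.2.** *At most $r/4$ positive integers are not regular.*

*Proof.* Let $g(k)=\log F(k)+tk$ and $M(k)=\max_{0\le j\le k}g(j)$. Then $k$ is regular exactly when $M(k)=g(k)$. In that case,

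$$M(k)-M(k-1)\le g(k)-g(k-1)\le t.$$

Otherwise, $M(k)=M(k-1)$. If $i$ of the integers $1,\dots,k$ are not regular, it follows that

$$tk\le g(k)\le M(k)\le p\log R+t(k-i).$$

Hence $i\le p\log R/t=r/4$. □

**Lemma 3.3.** *Under the hypotheses of Proposition 3.1, $k\Omega$ contains an integer point for every regular $k<2r$.*

*Proof.* See Appendix A. □

*Proof of Proposition 3.1.* By convexity, $k\Omega+k'\Omega=(k+k')\Omega$. Hence the positive integers $k$ for which $k\Omega$ contains an integer point are closed under addition.

Let $r\le q<2r$. By Lemma 3.2, there are at most $2\lfloor r/4\rfloor<q-1$ values $k\in\{1,\dots,q-1\}$ for which $k$ or $q-k$ is not regular. So $q$ is a sum of two regular integers, and Lemma 3.3 applies to both. Every larger $q$ is a sum of integers in $[r,2r)$. □

## 4 Construction of the admissible sets

Suppose that $q\Omega$ has no integer point. Proposition 3.1 then says that, however the integer points are weighted, a single halfspace separates a sizable share of them from $\Omega$. We pass from this to a small family of halfspaces by linear programming duality and $\varepsilon$-nets, in the manner of Alon and Kleitman [1].

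We use the theorem of Haussler and Welzl [12] in the following form; see Section 10.2 of [16]. Consider a family of subsets of a finite probability space, with VC-dimension at most $m$, and let $0<\eta\le1/2$. Then some set of $O(m\eta^{-1}\log\eta^{-1})$ points meets every member of probability at least $\eta$.

**Proposition 4.1.** *Let $q\ge r\ge2$ be integers, and let $\eta$ be given by (9). Let $\Omega\subset\mathbb R^p$ be nonempty, open and convex, with $q\Omega\cap\mathbb Z^p=\emptyset$. Then there are $O(p\,\eta^{-1}\log\eta^{-1})$ nonconstant affine functions $\ell_j$, all positive on $\Omega$, such that every $\mathbf y\in\mathbb Z^p$ has $\ell_j(\mathbf y)\le0$ for some $j$.*

*Proof.* First suppose that $\Omega$ is bounded, and consider only a finite set $Y_0\subset\mathbb Z^p$. By Proposition 3.1, every distribution on $Y_0$ gives probability greater than $\eta$ to some halfspace $\{\ell\le0\}$, where $\ell$ is affine and positive on $\Omega$. These halfspaces have finitely many distinct intersections with $Y_0$. The minimax theorem therefore gives a finitely supported distribution on such functions with

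$$\Pr(\ell(\mathbf y)\le0)>\eta\quad\forall\,\mathbf y\in Y_0 .$$

The sets $\{\ell:\ell(\mathbf y)\le0\}$ are homogeneous halfspaces in the $(p+1)$-dimensional space of affine functions, so their VC-dimension is at most $p+1$. The theorem of Haussler and Welzl supplies the required functions for $Y_0$, and the bound on their number depends on neither $Y_0$ nor $\Omega$.

In general, apply this to $\Omega\cap(-i,i)^p$ and $\mathbb Z^p\cap[-i,i]^p$ for all large $i$. Repeat functions so that all the lists have the same length, and scale each coefficient vector in $\mathbb R^{p+1}$ to unit length. Along a subsequence, the lists converge to nonzero affine functions $\ell_j$ that are nonnegative on $\Omega$. As $\Omega$ is open, they are positive there.

For each $\mathbf y\in\mathbb Z^p$, some position $j$ holds a function that is nonpositive at $\mathbf y$ in infinitely many lists of the subsequence. Thus $\ell_j(\mathbf y)\le0$. Any constant $\ell_j$ is positive and can be discarded. □

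We can now construct the mapping $\mathbf d$:

*Proof of the upper bounds in Proposition 2.1.* Take

$$r=\Big\lceil\frac{32\,p\log R}{\log N}\Big\rceil .$$

Since $\log N\le p$ and $\log R=O(\log\log p)$, we have $2\le r\le Cp\log\log p/\log N$ for a suitable $C$. Also $e^t\le N^{1/8}$, and $N\ge p^4$ gives $r=O(p)$. Hence $\eta^{-1}=O(p^2N^{1/8})=O(N^{5/8})$. The number of functions in Proposition 4.1 is then $O(N^{7/8}\log N)$, which is at most $N$ if $p_0$ is large enough.

Let $q$ be the least integer with $q\ge r$ and $q\equiv1\pmod s$. Then $q<s+r$, and $q=s+1$ if $s\ge r$.

Given an admissible $X$, let $\Omega_0$ be the projection of $\operatorname{int}X$ onto $\mathbb R^p$. It is open and convex, contains $\mathbf f$, and has no integer point. Put $\Omega=\mathbf f+(\Omega_0-\mathbf f)/q$. Then

$$q\Omega=\Omega_0+(q-1)\mathbf f$$

is an integer translate of $\Omega_0$, so Proposition 4.1 applies to $\Omega$.

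For each $\mathbf y\in\mathbb Z^p$, choose $j$ with $\ell_j(\mathbf y)\le0$, and let $\mathbf d(\mathbf y)$ be the gradient of $\ell_j$. This mapping has at most $N$ values, and

$$\mathbf d(\mathbf y)^\top(\mathbf x'-\mathbf y)=\ell_j(\mathbf x')-\ell_j(\mathbf y)\ge0\quad\forall\,\mathbf x'\in\operatorname{cl}\Omega .$$

The set $X_q$ projects into $\operatorname{cl}\Omega$, so $X_q\subseteq\bar X(\mathbf d)$. In particular, $\bar{\mathbf x}$ is interior to $\bar X(\mathbf d)$. Each point of $Y$ lies on the boundary of one of the halfspaces in (3), so $\bar X(\mathbf d)$ is admissible. Thus $\rho_N(\mathbf f)\le q$. □

**Remark 4.2.** The factor $\log\log p$ in (4) comes only from $\log\kappa$. Wang and Xue [21] recently improved (6) to $\kappa=O(\log(2p))$, which affects only the constant $C$. An example of Kannan and Lovász [14] shows that this order of $\kappa$ is optimal. Removing the factor would therefore need a further idea, and we leave open whether it can be done.

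## 5 Limits on the depth obtainable from few halfspaces

This section gives one construction for each term of the lower bound. We work in $\mathbb R^p$, since an example there extends to $\mathbb R^n$ by taking its product with $\mathbb R^{n-p}$. Each $B\in\mathcal B_N$ can be written as

$$B=\{\mathbf x:\ \mathbf a_j^\top(\mathbf x-\mathbf f)\le1,\ j=1,\dots,N\}, \tag{12}$$

where every $\mathbf y\in\mathbb Z^p$ has $\mathbf a_j^\top(\mathbf y-\mathbf f)\ge1$ for some $j$. Its gauge is $\psi_B(\boldsymbol\xi)=\max\{0,\max_j\mathbf a_j^\top\boldsymbol\xi\}$.

The following lemma lets us choose $\mathbf f$ conveniently:

**Lemma 5.1.** *If $p\ge2$, any two points with denominator $s$ are related by an affine map that takes $\mathbb Z^p$ onto itself.*

*Proof.* A unimodular linear map takes $\mathbf f$ to $g\mathbf e_1/s$, where $\gcd(g,s)=1$. Adding $\mathbf e_2$ gives $(g\mathbf e_1+s\mathbf e_2)/s$. The numerator is a primitive vector, so another unimodular map takes this point to $\mathbf e_1/s$. □

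### 5.1 Dependence on the denominator

That the factor must depend on $\mathbf f$ when $N\le2^{p-1}$ was shown in [3]. We quantify this with a construction in the same spirit, a pyramid with its apex at $\mathbf f$. The analysis uses the hiding set argument of Kaibel and Weltge [13].

**Proposition 5.2.** *Let $p\ge2$, $2\le N\le2^{p-1}$ and $1\le\alpha<s+1$. There are an admissible polytope $X$ and finitely many vectors $\boldsymbol\xi^{(i)}\in X-\mathbf f$ such that, for every $B\in\mathcal B_N$, the numbers $\psi_B(\boldsymbol\xi^{(i)})$ have maximum at least $\alpha$ and average at least $\alpha/4$.*

*Proof.* See Appendix B. □

### 5.2 Dependence on the dimension

The second construction uses the octahedron of [5], with $\mathbf f$ on an edge of the unit cube.

**Proposition 5.3.** *Let $N\ge2$ and $p>28\log N$. There are an admissible polytope $X$, finitely many vectors $\boldsymbol\xi^{(i)}\in X-\mathbf f$, and weights $\omega_i\ge0$ with sum 1, such that*

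$$\sum_i\omega_i\psi_B(\boldsymbol\xi^{(i)})\ge\frac p{448\log N}\quad\forall\,B\in\mathcal B_N .$$

*Proof.* See Appendix C. □

Combining the two constructions completes the proofs of Proposition 2.1 and Corollary 2.2:

**Corollary 5.4.** *If $p\ge2$ and $2\le N\le2^{p-1}$, then $\rho_N(\mathbf f)\ge s+1$ and*

$$\rho_N(\mathbf f)\ge\rho^{\rm cl}_N(\mathbf f)\ge\max\Big\{\frac{s+1}4,\ \frac p{448\log N}\Big\}.$$

*Proof.* If $B\supseteq X_\rho$, then $\psi_B\le\rho$ on $X-\mathbf f$. The bound on the maximum in Proposition 5.2 therefore gives $\rho_N(\mathbf f)\ge s+1$. The inequality $\psi_B\le\rho\,\psi_X$ also gives $\rho_N(\mathbf f)\ge\rho_N^{\rm cl}(\mathbf f)$.

Now suppose that vectors $\boldsymbol\xi^{(i)}\in X-\mathbf f$ and weights $\omega_i\ge0$ with sum 1 satisfy $\sum_i\omega_i\psi_B(\boldsymbol\xi^{(i)})\ge\gamma>0$ for all $B\in\mathcal B_N$. Then $\boldsymbol\mu=\boldsymbol\omega/\gamma$ satisfies (5), while $\sum_i\mu_i\psi_X(\boldsymbol\xi^{(i)})\le1/\gamma$. Hence $\rho_N^{\rm cl}(\mathbf f)\ge\gamma$.

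Propositions 5.2 and 5.3 now give the two terms of the maximum. When $p\le28\log N$, the second term is smaller than the first. □

## A Proof of Lemma 3.3

Fix a regular $k<2r$. Let $E$ attain the maximum in (10), and put $\theta=\Pr(S_k\in E)>0$. Because $R>1$, the subspace $E$ is the affine hull of its integer points: otherwise that hull would give a larger value in (10).

By (10) and (11), every affine subspace $E'$ of dimension $\dim E-m$ satisfies

$$\Pr(S_{k-j}\in E')\le\theta\,e^{tj}R^{-m},\qquad j=0,\dots,k. \tag{13}$$

**The set $G=E\cap k\Omega$ is nonempty.** If it were empty, the separation theorem would give a closed halfspace $H$, disjoint from $\Omega$, with $E\subseteq kH$. Whenever $S_k\in E$, at least one summand would lie in $H$. Conditioning on each summand in turn and using (13) with $j=1$ and $m=0$, we would get $\theta\le k\eta e^t\theta<\theta$, which is impossible.

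Assume from now on, for a contradiction, that $G$ contains no integer point. Then $\dim E\ge1$, and $G$ is bounded, convex and relatively open in $E$.

**Choice of a projection.** Use affine coordinates on $E$ in which $E\cap\mathbb Z^p$ becomes $\mathbb Z^{\dim E}$. For $0<\lambda<1$, some translate of $\lambda\operatorname{cl}G$ lies in $G$ and so has no integer point. Hence $\operatorname{cov}(\operatorname{cl}G)\ge1$, and (6) shows that $v=v(\operatorname{cl}G)$ is at most $\kappa$.

Let $\pi:E\to\mathbb R^m$ attain the minimum defining $v$, and put $\Gamma=\pi(\operatorname{cl}G)$. Any map allowed in the definition of $v(\Gamma)$, composed with $\pi$, is allowed in the definition of $v$. Thus $v(\Gamma)\ge v$, and a second use of (6) yields

$$\operatorname{vol}(\Gamma)=v^m,\qquad v\le\kappa,\qquad\operatorname{cov}(\Gamma)\le\kappa/v. \tag{14}$$

We will construct a set $U\subset\mathbb Z^m$ that is too large to be compatible with (14).

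**Many projected sums.** Let $h=\lceil20ke^t\rceil\le21ke^t$, and draw $kh$ independent copies $\mathbf z_{i,l}$ of $\mathbf z$, where $1\le i\le k$ and $1\le l\le h$. For $\sigma\in\{1,\dots,h\}^k$, let $T_\sigma=\sum_i\mathbf z_{i,\sigma_i}$, and define

$$U=\{\pi(T_\sigma):\ T_\sigma\in E\}\subset\mathbb Z^m .$$

Let $W$ count the $\sigma$ with $T_\sigma\in E$. Let $W'$ count the ordered pairs $(\sigma,\sigma')$ with $T_\sigma,T_{\sigma'}\in E$ and $\pi(T_\sigma)=\pi(T_{\sigma'})$. The mean of $W$ is $w=\theta h^k$, and the Cauchy–Schwarz inequality gives $W^2\le|U|\,W'$.

For fixed $\sigma$, at most $k^jh^{k-j}$ sequences $\sigma'$ agree with it in exactly $j$ positions. Given the summands of $T_\sigma$, each such $T_{\sigma'}$ is a fixed vector plus an independent copy of $S_{k-j}$. Apply (13) to translates of $E$ and to translates of the fibers of $\pi$. Since $\sum_j(ke^t/h)^j\le20/19$, we obtain

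$$\mathbb E\,W^2\le\tfrac{20}{19}w^2,\qquad\mathbb E\,W'\le\tfrac{20}{19}w^2R^{-m}.$$

Chebyshev's inequality gives $\Pr(W<w/2)\le4/19$, and Markov's inequality gives $\Pr(W'>5w^2R^{-m})\le4/19$. Therefore, with probability at least $11/19$,

$$|U|\ge R^m/20. \tag{15}$$

**The width of $U$ in most directions.** Define the origin-symmetric convex bodies

$$D=\Gamma-\Gamma,\qquad D_1=\operatorname{conv}\big(D\cup(U-U)\big).$$

Fix a nonzero $\mathbf a\in D^\circ$, and let $[\gamma^-,\gamma^+]$ be the range of $\mathbf a^\top\mathbf u$ over $\mathbf u\in\Gamma$. Then $\gamma^+-\gamma^-\le1$. Since $\pi$ maps $G$ into the interior of $\Gamma$, the two convex sets

$$\{\mathbf x\in E:\ \mathbf a^\top\pi(\mathbf x)\ge\gamma^+\},\qquad\{\mathbf x\in E:\ \mathbf a^\top\pi(\mathbf x)\le\gamma^-\}$$

are disjoint from the open convex set $k\Omega$. They are therefore contained in $kH^+$ and $kH^-$, respectively, where $H^\pm$ are closed halfspaces of $\mathbb R^p$ disjoint from $\Omega$. These halfspaces do not depend on the samples.

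The probability that some $\mathbf z_{i,l}$ lies in $H^+\cup H^-$ is at most

$$2kh\eta\le42k^2e^t\eta<1/4 .$$

If none does, then no $T_\sigma$ lies in $kH^+$ or $kH^-$, because the complement of a halfspace is convex. In that case $\mathbf a^\top\mathbf u\in(\gamma^-,\gamma^+)$ for all $\mathbf u\in U$, and so $\mathbf a\in D_1^\circ$.

Integrating over $\mathbf a$ gives $\mathbb E\operatorname{vol}(D^\circ\setminus D_1^\circ)\le\operatorname{vol}(D^\circ)/4$. By Markov's inequality, with probability at least $1/2$,

$$\operatorname{vol}(D_1^\circ)\ge\operatorname{vol}(D^\circ)/2. \tag{16}$$

**The contradiction.** As $11/19+1/2>1$, some outcome satisfies both (15) and (16). For this outcome, (7), (8) and (14) give

$$\operatorname{vol}(D_1)\le2b^m\operatorname{vol}(D)\le2(4bv)^m .$$

Put $\lambda=\kappa/v$. The body $D_1$ contains a translate of $\Gamma$, so $\lambda D_1+\mathbb Z^m=\mathbb R^m$ by (14). Hence $\lambda D_1$ contains a measurable set $\Phi$ of volume 1 whose integer translates partition $\mathbb R^m$.

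Fix $\mathbf u_0\in U$. The sets $\mathbf u-\mathbf u_0+\Phi$, for $\mathbf u\in U$, are disjoint and lie in $(1+\lambda)D_1$. Thus

$$|U|\le2(1+\lambda)^m(4bv)^m=2\big(4b(v+\kappa)\big)^m\le2(8b\kappa)^m .$$

Together with (15), this gives $R\le40^{1/m}\cdot8b\kappa\le320\,b\kappa$, contradicting (9). □

## B Proof of Proposition 5.2

By Lemma 5.1, we may take $\mathbf f=-\mathbf e_p/s$. Put

$$m=p-1,\qquad V=\{0,1\}^m\times\{0\},\qquad\mathbf w=\mathbf e_1+\mathbf e_p .$$

Choose $\gamma\in(0,1)$ so small that $\theta=\alpha(1+\gamma s)<s+1$. For $\mathbf y\in V$, define

$$\mathbf x_{\mathbf y}=\frac{(1-\gamma)\mathbf y+\gamma\mathbf e_1}{1+\gamma s},\qquad\text{so that}\qquad(1+\gamma s)(\mathbf x_{\mathbf y}-\mathbf f)=(1-\gamma)\mathbf y+\gamma\mathbf w-\mathbf f. \tag{17}$$

Let $T$ consist of the points $\mathbf x_{\mathbf y}$ and the midpoints of all pairs of distinct points of $V$. Every $\mathbf x\in T$ lies in $\operatorname{conv}V$ and has a coordinate strictly between 0 and 1. With $\mathbf c=(\frac12,\dots,\frac12,0)$, we therefore have $\|\mathbf x-\mathbf c\|_1<m/2$. Choose $g\in[m/3,m/2)$ such that $T$ is contained in

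$$D=\{\mathbf x:\ x_p=0,\ \|\mathbf x-\mathbf c\|_1\le g\}.$$

The set $D$ has no integer point. Let $\mathbf v_1,\dots,\mathbf v_{2m}$ be its vertices, which are the points $\mathbf c\pm g\mathbf e_i$, $i\le m$.

Each $\mathbf x\in T$ is a convex combination of these vertices with all coefficients at most $2/m$. To see this, give the appropriate vertex on axis $i$ the coefficient $|x_i-\frac12|/g\le3/(2m)$, and divide the remaining weight equally among all $2m$ vertices.

Put $\boldsymbol\xi^{(i)}=\theta(\mathbf v_i-\mathbf f)$, and consider the pyramid with apex $\mathbf f$ and base vertices $\mathbf f+\boldsymbol\xi^{(i)}$. On this pyramid,

$$-1<-1/s\le x_p\le(\theta-1)/s<1,$$

and its section at $x_p=0$ is $D$. It is thus a compact set without integer points. Adding a sufficiently small cube centered at the origin gives an admissible polytope $X$ with all $\boldsymbol\xi^{(i)}\in X-\mathbf f$.

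Now let $B$ be as in (12). Since $|V\cup\{\mathbf w\}|>N$, two points of $V\cup\{\mathbf w\}$ satisfy $\mathbf a_j^\top(\mathbf y-\mathbf f)\ge1$ for the same $j$, and so does every point between them. If both are in $V$, we use their midpoint, and otherwise we use (17). In either case, some $\mathbf x\in T$ has $(1+\gamma s)\psi_B(\mathbf x-\mathbf f)\ge1$.

Write $\mathbf x=\sum_i\lambda_i\mathbf v_i$ as above. By convexity,

$$\alpha\le\psi_B\big(\theta(\mathbf x-\mathbf f)\big)\le\sum_{i=1}^{2m}\lambda_i\psi_B(\boldsymbol\xi^{(i)}).$$

The right side is at most the maximum of the $\psi_B(\boldsymbol\xi^{(i)})$. Since $\lambda_i\le2/m$, it is also at most four times their average. □

## C Proof of Proposition 5.3

By Lemma 5.1, we may take $\mathbf f=\mathbf e_1/s$. Let

$$X=\{\mathbf x:\ \|\mathbf x-\tfrac12\mathbf 1\|_1\le p/2\}.$$

This set is admissible, because integer points are at 1-norm distance at least $p/2$ from $\frac12\mathbf 1$, while $\mathbf f$ is at distance $p/2-1/s$. With $\mathbf h=\frac12\mathbf 1-\mathbf f$, the vertices of $X-\mathbf f$ are $\boldsymbol\xi_i^\pm=\mathbf h\pm\frac p2\mathbf e_i$.

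For $B$ as in (12), put

$$\beta_i=\psi_B(\boldsymbol\xi_i^+)+\psi_B(\boldsymbol\xi_i^-),\qquad\beta=\beta_1+\frac1p\sum_{i=1}^p\beta_i .$$

Then $\beta/4$ is a weighted average of the $\psi_B(\boldsymbol\xi_i^\pm)$, with weights independent of $B$. It suffices to prove that $\beta\ge p/(112\log N)$.

Let $I=\{i:\beta_i\le2\beta\}$, so that $1\in I$ and $|I|\ge p/2$. Put $\lambda=1/\max\{1,4\beta\}$ and $u=\lambda p/4$. Define $\mathbf c\in[0,1]^p$ by $c_i=f_i+\lambda h_i$ for $i\in I$, and $c_i=0$ otherwise. Since $f_i=0$ and $h_i=1/2$ for $i\notin I$,

$$\mathbf c-\mathbf f=\frac\lambda p\Big(|I|\,\mathbf h+\sum_{i\notin I}\boldsymbol\xi_i^-\Big).$$

Let $\mathbf a$ be one of the vectors in (12), and put $M=\max_{i\in I}|a_i|$. The definition of $I$ gives $\mathbf a^\top\mathbf h+pM/2\le2\beta$. Also $\sum_{i\notin I}\mathbf a^\top\boldsymbol\xi_i^-\le p\beta$. Consequently,

$$\mathbf a^\top(\mathbf c-\mathbf f)\le3\lambda\beta-\lambda|I|M/2\le3/4-uM. \tag{18}$$

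We now apply randomized rounding [17]. Let $\mathbf y\in\{0,1\}^p$ have independent coordinates and mean $\mathbf c$, so that $\mathbf y-\mathbf c$ vanishes outside $I$. By (18), the event $\mathbf a^\top(\mathbf y-\mathbf f)\ge1$ requires $M>0$ and

$$\sum_{i\in I}\frac{a_i}{M}(y_i-c_i)\ge u .$$

The summands are independent, have mean zero and are bounded by 1 in absolute value. Their total variance is at most $\sum_ic_i\le1+2u$. If $u\ge1$, Bernstein's inequality bounds the probability of the event by

$$\exp\Big(-\frac{u^2}{2(1+2u+u/3)}\Big)\le e^{-3u/20}.$$

Since $B$ is admissible, the event always occurs for at least one of the $N$ vectors in (12). Hence $u<1$ or $Ne^{-3u/20}\ge1$, and in both cases $u\le7\log N$. It follows that $\lambda\le28\log N/p<1$. Therefore $\lambda=1/(4\beta)$, and $\beta\ge p/(112\log N)$. □
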